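# Per-Step Variance and Nonlinear Utilities in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes whose performance is a nonlinear function of a fixed number of expected rewards. The leading example is the per-step (steady-state) variance, used in reinforcement learning as a manageable substitute for the variance of the return. We prove that minimizing it is NP-complete, even with rewards in $\{-1,0,1\}$. With $d$-dimensional rewards, accuracy $\epsilon$ takes time of order $\epsilon^{-d/2}$, and this exponent is optimal under the strong exponential time hypothesis. More generally, unless P=NP, a smooth utility without critical points can be optimized to high precision in polynomial time if and only if it is quasi-concave. The proofs rest on a two-objective process with $O(n)$ states whose Pareto front has $2^n$ vertices. We also answer the questions of Brázdil et al. (2013) on local and hybrid variance.

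**keywords:** reinforcement learning; Markov processes; multiple objectives; risk; complexity theory.

## I. Introduction

A single expected reward in a Markov decision process (MDP) can be optimized by linear programming. Often, however, a decision maker tracks several expected rewards, collected in a vector $J$, and ranks policies by a utility $U(J)$ (Roijers et al., 2013). A concave utility gives a convex problem (e.g., Zahavy et al., 2021). This paper asks what happens for other utilities, when the number of rewards is as small as two.

The best known such utility comes from risk aversion. Mannor and Tsitsiklis (2011) showed that optimizing the variance of the cumulative reward is NP-hard. A popular alternative in reinforcement learning is the variance of the reward received at a randomly chosen step, also called reward volatility (Bisi et al., 2020; Zhang et al., 2021). It needs no state augmentation, since it is determined by the expectations of the reward and of its square. This criterion has a long history (Filar et al., 1989; Sobel, 1994), but the available methods either stop at a local optimum or come without a polynomial time bound (e.g., Xia & Ma, 2023).

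Brázdil et al. (2013) studied two long-run versions of it, called local and hybrid variance, and placed both decision problems in NP. They singled out two open questions: the exact complexity of their decision problems, and whether local variance can be approximated in polynomial time.

Existing hardness results do not settle these questions. The reduction of Mannor and Tsitsiklis for unrestricted policies depends on rewards accumulating along a trajectory. Quadratic programming with one negative eigenvalue is NP-hard (Pardalos & Vavasis, 1991), but that proof uses side constraints which an MDP does not have. Hardness for deterministic policies (Chatterjee et al., 2006) disappears when randomization is allowed.

There is also a geometric obstacle. The per-step variance can be minimized by listing the vertices of a polygon, the set of achievable values of two objectives. The best lower bound that we know on the number of vertices, for $n$ states, is $n^{\Omega(\log n)}$ (Etessami et al., 2008). It comes from parametric shortest paths, where it cannot be improved (Gusfield, 1980; Carstensen, 1983). The same number limits algorithms that list Pareto fronts exactly (Li et al., 2024; Luo & Pappas, 2026). We show that it can be exponential, and that the vertices can be made to encode a Boolean formula.

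Our method comes from Mannor and Tsitsiklis. They replace mean and variance by the first two moments, compute the polygon of achievable moments by a set-valued recursion that starts from points $(w,w^2)$, and use zero variance to force different branches of a process to produce the same number. Their process stores that number in an exponentially large augmented state. We reproduce such a polygon with two states per stage, by rounding the stored number at random and refunding the variance that the rounding creates. The recursion behind this step is related to known succinct approximations of the circle and the parabola (Ben-Tal & Nemirovski, 2001; Yarotsky, 2017). It is especially close to the approximation of $x^2$ by convex maxout networks (Hundrieser et al., 2026). What we add is its use inside an MDP, in a form where each binary digit can be constrained separately, and the consequences of this.

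Section II gives the definitions. Section III constructs the polygons. Section IV proves the hardness results and the classification of utilities. Section V presents approximation algorithms and a matching lower bound. Section VI lists what remains open.

## II. The Model

### A. Markov Decision Processes

An MDP has finitely many states and actions, an initial state, and rational transition probabilities. Each state-action pair $(s,a)$ has a reward distribution with finite support in $\mathbb Q^d$ and rational probabilities. The dimension $d$ is fixed, and $K$ bounds the absolute value of every reward coordinate. We write $S_t,A_t,R_t$ for the state, action and reward at time $t$. Norms are Euclidean unless marked otherwise.

### B. Policies and State-Action Frequencies

Policies may be randomized and may depend on the history. Under the *discounted* criterion, the frequencies of a policy are
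$$z(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(S_t=s,A_t=a).$$
Under the *average* criterion, $z$ is any limit point of the time averages of these probabilities. In that case we assume, except where stated, that the MDP is unichain: every stationary policy has one recurrent class.

In both cases the set $Z$ of frequency vectors is a polytope, described by nonnegativity, normalization and the balance equations. Each of its points is attained by a stationary policy, and each vertex by a deterministic stationary policy (Puterman, 1994; Altman, 1999).

An MDP is *layered* if its states are divided into stages $0,\dots,T-1$ and each transition advances one stage. Its achievable expected total payoffs form the convex hull of those of the deterministic Markov policies. They can be computed backwards, by taking a convex hull at each choice and a weighted Minkowski sum at each random transition.

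A layered MDP becomes a discounted MDP if we append an absorbing state. It becomes a unichain MDP if the last stage leads back to the initial state. Stage $t$ then has total frequency
$$\omega_t=(1-\gamma)\gamma^t\qquad\text{or}\qquad\omega_t=1/T,\tag{1}$$
respectively, under every policy.

### C. Performance Criteria

For $z\in Z$, let
$$J(z)=\sum_{s,a}z(s,a)\,\mathbb E[R\mid s,a],\qquad Q(z)=\sum_{s,a}z(s,a)\,\mathbb E[\|R\|^2\mid s,a].$$
The *per-step variance* is $V(z)=Q(z)-\|J(z)\|^2$. It is concave in $z$.

**Problem PV-MDP:** Given an MDP and rational $b$ and $v$, is there some $z\in Z$ with $J(z)\ge b$ and $V(z)\le v$?

Next, fix a rational box $B\subset\mathbb R^d$ with nonempty interior. A utility $U$ is *admissible* if it has the following properties:

- It is three times continuously differentiable in a neighborhood of $B$.
- Its gradient does not vanish on $B$.
- Its value and first two derivatives at a rational point can be computed within $2^{-k}$, in time polynomial in $k$ and the length of the point.

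It is *quasi-concave* if all sets $\{\xi\in B:U(\xi)\ge\theta\}$ are convex.

**Problem $U$-MDP:** Given an MDP whose mean rewards lie in $B$, and $\epsilon>0$, find $z\in Z$ with $U(J(z))\ge\max_{z'\in Z}U(J(z'))-\epsilon$.

Finally, the criteria of Brázdil et al. (2013) concern deterministic scalar rewards in an arbitrary, possibly multichain, MDP. Define the random variables
$$\mathrm{mp}=\limsup_t\frac1t\sum_{i<t}R_i,\qquad \mathrm{lv}=\limsup_t\frac1t\sum_{i<t}(R_i-\mathrm{mp})^2,\qquad \mathrm{hv}=\limsup_t\frac1t\sum_{i<t}(R_i-\mathbb E[\mathrm{mp}])^2.$$
The *local variance problem* asks for a policy with $\mathbb E[\mathrm{mp}]\le u$ and $\mathbb E[\mathrm{lv}]\le v$. The *hybrid variance problem* has $\mathrm{hv}$ in place of $\mathrm{lv}$.

## III. The Moment Polygon

In this section all MDPs are layered, and each state $s$ has two payoffs, $x(s)$ and $y(s)$. We denote their expected totals by $X$ and $Y$. The aim is to make $(X,Y)$ behave like the first two moments of a number that the process never stores.

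### A. A Chain That Traces a Parabola

For $\sigma=(\sigma_0,\dots,\sigma_{n-1})\in\{-1,1\}^n$, define
$$c_n=0,\qquad c_j=\sigma_j\,\frac{1+c_{j+1}}2\quad(j=n-1,\dots,0),\qquad w(\sigma)=c_0.\tag{2}$$
By induction on $n$, the map $w$ is a bijection onto the set of odd multiples of $2^{-n}$ in $(-1,1)$. Distinct values are therefore at least $2^{1-n}$ apart.

The *chain* replaces each $c_j$ by a random sign. It has a start state and states $(j,\pm1)$ for $j=n,\dots,0$, with the following dynamics.

- (a) The start state has $y=-4^{-n}$. It moves to $(n,1)$ or $(n,-1)$ with equal probability.
- (b) At state $(j+1,1)$, the decision maker chooses a sign $\sigma_j$ and moves to $(j,\sigma_j)$.
- (c) State $(j+1,-1)$ has $y=-4^{-j}$. It moves to $(j,1)$ or $(j,-1)$ with equal probability.
- (d) State $(0,c)$ has $x=c$ and $y=1$, and ends the chain.

All other payoffs are zero. The deterministic Markov policies are exactly the sign vectors $\sigma$.

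**Lemma 1.** *Under the policy $\sigma$, we have $(X,Y)=(w(\sigma),w(\sigma)^2)$.*

**Proof.** Let $(j,C_j)$ be the state visited at level $j$. We have $\mathbb E[C_n]=0$ and
$$\mathbb E[C_j]=\sigma_j\,\mathbb P(C_{j+1}=1)=\sigma_j\,\frac{1+\mathbb E[C_{j+1}]}2.$$
Comparing with (2) gives $\mathbb E[C_j]=c_j$, so $X=c_0$.

Let $b_j=4^{-j}(1-c_j^2)$. Then $b_n=4^{-n}$, and
$$b_j-b_{j+1}=4^{-j}\Big(1-\frac{(1+c_{j+1})^2}{4}-\frac{1-c_{j+1}^2}{4}\Big)=4^{-j}\,\frac{1-c_{j+1}}2=4^{-j}\,\mathbb P(C_{j+1}=-1).$$
The expected amounts subtracted in (a) and (c) therefore add up to $b_0=1-c_0^2$. Hence $Y=1-b_0=c_0^2$. **q.e.d.**

### B. The Size of the Pareto Front

**Theorem 1.** *For every $n$, there is a two-objective layered MDP with $2n+3$ states, of which $n$ have two actions and the rest have one, whose Pareto front has $2^n$ vertices. With at most three more states, the same holds for discounted rewards, average rewards, or two reachability probabilities.*

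**Proof.** Give the chain the rewards $r_1=x$ and $r_2=-y-2x$. For a value $w_0$ of $w$, the weights $(2w_0+2,1)$ are positive. By Lemma 1, the weighted value of the policy $\sigma$ is
$$2w_0X-Y=w_0^2-(w(\sigma)-w_0)^2.$$
This is maximized only at $w(\sigma)=w_0$. Thus all $2^n$ deterministic policies give distinct Pareto optimal vertices.

For the discounted and average criteria, divide the rewards at stage $t$ by $\omega_t$. For reachability, stop at each state with probability $1/2$. Upon stopping at a state $s$ of stage $t$, enter target $i$ with probability $1/4+2^{t-T-4}r_i(s)$, and otherwise enter a sink. The last stage also leads to the sink if it does not stop. The probability of reaching target $i$ is then a constant plus $2^{-T-5}$ times the expected total of $r_i$. **q.e.d.**

The count is the largest possible with $n$ binary choices, since each vertex comes from a deterministic policy.

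### C. Encoding a Formula

Removing one action at state $(j+1,1)$ fixes the digit $\sigma_j$ and leaves the other digits free. This is all that we need to represent a literal.

**Proposition 1.** *Let $\varphi$ be a CNF formula with $dn$ variables and $m$ clauses, where $m$ is a power of two. In polynomial time we can construct a layered MDP with at most two actions per state, transition probabilities in $\{0,\frac12,1\}$, and payoffs $x(s)\in\{0,\pm e_1,\dots,\pm e_d\}$ and $y(s)\in[-1,1]\cap4^{-n}\mathbb Z$, with the following properties.*

- *(a) Every policy has $\|X\|_\infty\le1$ and $\|X\|^2\le Y\le d$.*
- *(b) If $\varphi$ is satisfiable, some policy has $Y=\|X\|^2$.*
- *(c) Otherwise, every policy has $Y\ge\|X\|^2+\Delta$, where $\Delta=4^{-n}/m$.*

**Proof.** Divide the variables into $d$ groups of $n$, and view truth values as signs. Applying $w$ to each group identifies the assignments with the points of a grid $\Gamma\subset(-1,1)^d$. For a literal or a clause $L$, let $\Gamma_L$ be the set of grid points that satisfy it.

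For each literal $L$, connect $d$ chains in series, with the $x$-payoff of the $i$th chain placed in coordinate $i$. Remove the one action that would falsify $L$. By Lemma 1, the achievable pairs of this block form the set $\operatorname{conv}\{(w,\|w\|^2):w\in\Gamma_L\}$.

At the initial state, a tree of fair coin flips selects a uniformly random clause. A tree of binary decisions then selects one of its literals, and the process enters the block of that literal. We repeat literals so that all decision trees have the same depth. The backward recursion shows that the achievable pairs form the Minkowski average
$$\frac1m\sum_{\text{clauses }C}\operatorname{conv}\{(w,\|w\|^2):w\in\Gamma_C\}.$$
In other words, $(X,Y)$ is achievable if and only if it equals $(\mathbb E[W],\mathbb E[\|W\|^2])$ for a random vector $W$ that lies in $\Gamma_C$ when the random clause is $C$. For such a vector, $Y-\|X\|^2=\mathbb E[\|W-X\|^2]$. This proves (a). Taking $W$ constant and equal to a satisfying assignment proves (b).

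For (c), let $w_0$ be a grid point nearest to $X$. Any other grid point $w$ satisfies
$$2\|w-X\|\ge\|w-X\|+\|w_0-X\|\ge2^{1-n}.$$
Some clause is violated by $w_0$, so $W\ne w_0$ with probability at least $1/m$. It follows that $\mathbb E[\|W-X\|^2]\ge4^{-n}/m$. **q.e.d.**

Any formula can be put in the required form by adding unused variables and repeating clauses.

## IV. Complexity Results

### A. Per-Step Variance

**Theorem 2.** *PV-MDP is NP-complete. It is NP-hard with no constraint on the mean, two actions per state, and deterministic rewards in $\{-1,0,1\}$, in each of the following cases:*

- *(a) under the discounted criterion, for every fixed rational $\gamma\in(0,1)$;*
- *(b) under the average criterion, with transition probabilities in $\{0,\frac12,1\}$ and $1/v$ a polynomially bounded integer. In this case the problem is strongly NP-hard.*

**Proof.** The concave function $V$ attains its minimum over $\{z\in Z:J(z)\ge b\}$ at a vertex. A vertex has polynomial bit length, so the problem is in NP.

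For hardness we need only $d=1$, but we describe the construction for every $d$, for use in Section V. Start with the MDP of Proposition 1, with $T$ stages. Replace each state $s$ by $h$ consecutive steps:

1. a lottery that takes $h-2$ steps and draws an element of $\{0,\pm e_1,\dots,\pm e_d\}$;
2. a state that pays this element as its reward;
3. the state $s$ itself.

All other rewards are zero. The new MDP is layered and has the same decision states as the old one.

Let $\bar\omega_t$ be the frequency (1) of the paying step that belongs to the original stage $t$, and let $\alpha=\frac14\min_t\bar\omega_t$. For a state $s$ of stage $t$, we choose the lottery to have mean and second moment
$$\mu(s)=\frac{\alpha\,x(s)}{\bar\omega_t},\qquad q(s)=\frac12+\frac{\alpha^2y(s)}{\bar\omega_t}.$$
This is possible because $\|\mu(s)\|\le\frac14\le q(s)\le1$. We put mass $\|\mu(s)\|$ on $x(s)$, a further mass $(q(s)-\|\mu(s)\|)/2$ on each of $\pm e_1$, and the remainder on $0$.

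Let $v_0=\frac12\sum_t\bar\omega_t$. Every stationary policy has $J=\alpha X$ and $Q=v_0+\alpha^2Y$, so
$$V=v_0+\alpha^2\big(Y-\|X\|^2\big).\tag{3}$$
By Proposition 1, $\min V=v_0$ if $\varphi$ is satisfiable, and $\min V\ge v_0+\alpha^2\Delta$ otherwise.

(a) Take $h=3$. All lottery probabilities are rationals of polynomial bit length.

(b) Append stages with zero payoffs until $T$ is a power of two. Let $h$ be the smallest power of two with $2^{h-2}\ge32\,hT\,4^n$, so that $h=O(n+\log T)$. Then $\bar\omega_t=1/(hT)$, $\mu=x/4$, $q=\frac12+y/(16hT)$, and $v_0=1/(2h)$. All lottery probabilities are multiples of $2^{-(h-2)}$.

A lottery can therefore be run by drawing $h-2$ fair bits, most significant first, and comparing the resulting integer with at most $2d$ thresholds. At each step it suffices to remember either a threshold whose prefix still matches, or the outcome that has already been determined. This takes $O(dh)$ states per lottery. **q.e.d.**

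Three reward values are needed. With two values, $V$ is a concave function of $J$ alone, and linear programming suffices.

**Theorem 3.** *The local and hybrid variance problems are strongly NP-complete.*

**Proof.** Membership in NP is due to Brázdil et al. (2013). For hardness, use the MDP of Theorem 2(b), with $u=1$ and $v=v_0$.

Consider any policy. By the strong law for martingales, almost surely every limit point $z$ of the empirical state-action frequencies satisfies the balance equations, and so lies in $Z$. On such a trajectory, for every real $c$,
$$\limsup_t\frac1t\sum_{i<t}(R_i-c)^2\ \ge\ V(z)+(J(z)-c)^2\ \ge\ \min_ZV.$$
Thus $\mathbb E[\mathrm{lv}]$ and $\mathbb E[\mathrm{hv}]$ are both at least $\min_ZV$. A deterministic stationary policy that minimizes $V$ attains this bound for both, by the ergodic theorem. The result now follows from (3). **q.e.d.**

### B. General Utilities

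The variance is hard because its level sets curve the wrong way. We now show that one point of wrong curvature is enough. The following lemma is classical (e.g., Otani, 1983), and we include its short proof.

**Lemma 2.** *If an admissible $U$ is not quasi-concave, there are an interior point $\xi$ of $B$ and a vector $\tau$ with $\nabla U(\xi)\cdot\tau=0$ and $\tau^\top\nabla^2U(\xi)\tau>0$.*

**Proof.** By continuity, there is a segment in the interior of $B$ along which $U$ falls strictly below its values at both endpoints. Let $e$ be its direction, let $\xi_0$ be the last minimizer of $U$ along it, and let $g=\nabla U(\xi_0)\neq0$.

The implicit function theorem gives a twice differentiable function $\phi$, defined near $0$, with $\phi(0)=0$ and
$$U(\xi_0+te+\phi(t)g)=U(\xi_0).$$
Near $\xi_0$, the function $U$ increases in the direction $g$. Hence $\phi\le0$, and $\phi(t)<0$ for $t>0$. So $\phi'(0)=0$, and $\phi''(t)<0$ for some arbitrarily small $t$.

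For this $t$, let $\xi=\xi_0+te+\phi(t)g$ and $\tau=e+\phi'(t)g$. Differentiating the identity once and then twice gives $\nabla U(\xi)\cdot\tau=0$ and $\tau^\top\nabla^2U(\xi)\tau=-\phi''(t)\,\nabla U(\xi)\cdot g>0$. **q.e.d.**

**Theorem 4.** *Fix an admissible utility $U$, and either the average criterion or a rational discount factor.*

- *(a) If $U$ is quasi-concave, $U$-MDP can be solved in time polynomial in the size of the MDP and $\log(1/\epsilon)$.*
- *(b) Otherwise, no such algorithm exists unless P=NP.*

**Proof.** (a) This is an application of the ellipsoid method (Grötschel et al., 1988). Let $U^*$ be the optimal value, and let $\Lambda$ be a Lipschitz constant of $U$ on $B$ in the maximum norm. Let $\rho=\epsilon/(3\Lambda)$, which we may assume is smaller than every side of $B$. Let $P$ be the set of points of $B$ within distance $\rho$ of $J(Z)$ in that norm. Linear programming provides a separation oracle for $P$.

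The set $P$ contains a cube $H$ of side $\rho$ on which $U\ge U^*-\Lambda\rho$. Let $H'$ be the concentric cube of side $\rho/3$.

If the current center $\xi$ is outside $P$, we cut using the oracle. Otherwise we record $\xi$ and cut using the gradient. Suppose that $U(\xi)<U^*-\Lambda\rho$, and let $g$ be the unit vector along $\nabla U(\xi)$. Quasi-concavity gives $g\cdot(\eta-\xi)\ge0$ for all $\eta\in H$, and hence $g\cdot(\eta-\xi)\ge\rho/3$ for all $\eta\in H'$. The gradient is bounded away from zero on $B$, so $O(\log(1/\rho))$ bits of it give a cut that preserves $H'$.

Since the volume shrinks geometrically, after polynomially many steps some recorded center has value at least $U^*-\Lambda\rho$. We select the best recorded center, evaluating $U$ within $\Lambda\rho/2$. A linear program then finds $z\in Z$ with $J(z)$ within $\rho$ of it. The total loss is at most $3\Lambda\rho=\epsilon$.

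(b) Take $\xi$ and $\tau$ from Lemma 2. By continuity, we may assume that $\xi$ is rational and that $\tau$ is the projection of a rational vector onto $\nabla U(\xi)^\perp$. Set
$$\kappa=\tfrac12\tau^\top\nabla^2U(\xi)\tau>0,\qquad \nu=\kappa\,\nabla U(\xi)/\|\nabla U(\xi)\|^2.$$
These quantities depend only on $U$, and can be computed to any precision in polynomial time.

Apply Proposition 1 with scalar $x$. Let $\delta=c\,\Delta\min_t\omega_t$, where $c>0$ is a small rational constant depending on $U$. Let $\tau'$ and $\nu'$ be rational vectors within $\delta^2$ of $\tau$ and $\nu$. Give a state $s$ of stage $t$ the reward
$$\xi+\big(\delta\,x(s)\,\tau'-\delta^2y(s)\,\nu'\big)/\omega_t.$$
Give the absorbing state, if there is one, the reward $\xi$. For small $c$, all rewards lie in $B$.

We have $J=\xi+\delta X\tau'-\delta^2Y\nu'$, with $|X|\le1$ and $0\le Y\le1$. Taylor's theorem gives
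$$U(J)=U(\xi)-\kappa\delta^2\,(Y-X^2)+O(\delta^3),$$
where the implied constant depends only on $U$. For small $c$, the remainder is at most $\kappa\delta^2\Delta/4$ in absolute value.

The optimal value is therefore at least $U(\xi)-\kappa\delta^2\Delta/4$ if $\varphi$ is satisfiable, and at most $U(\xi)-3\kappa\delta^2\Delta/4$ otherwise. Solving $U$-MDP with $\epsilon\le\kappa\delta^2\Delta/10$ and evaluating $U$ at the solution decides satisfiability. Here $\log(1/\epsilon)$ can be taken polynomial in the size of $\varphi$. **q.e.d.**

For example, on a box of positive rewards, maximizing the product $J_1J_2$ is easy, while minimizing it is NP-hard. The condition on the gradient cannot simply be dropped: $J_1^2$ need not be quasi-concave, yet two linear programs maximize it.

Theorem 4 also covers the usual per-step risk criteria. Each point of $B=[\frac18,\frac14]\times[\frac12,\frac34]$ is the pair of moments of a random reward in $\{-1,0,1\}$. A two-objective MDP with rewards in $B$ is thus a scalar MDP viewed through $(J,Q)$. Consider
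$$J-\beta V,\qquad J-\beta\sqrt V,\qquad J/\sqrt V,$$
for a fixed rational $\beta>0$. Each is admissible on $B$, and its superlevel sets lie below strictly convex parabolas in the $(J,Q)$ plane. Maximizing any of them to high precision is therefore NP-hard.

## V. Approximation Algorithms

The gaps in Section IV are exponentially small, which leaves room for algorithms that are polynomial in $1/\epsilon$. We first determine the best exponent, and then turn to local variance.

### A. Per-Step Variance

The strong exponential time hypothesis (SETH) asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$ (Impagliazzo & Paturi, 2001). Part (a) below is an instance of the grid method of Vavasis (1992). Part (b) shows that this method cannot be improved.

**Theorem 5.** *Fix $d\ge1$.*

- *(a) By solving $\lceil K\sqrt{d/\epsilon}\,\rceil^d$ linear programs, we can find a policy that satisfies $J\ge b$ exactly and whose variance is within $\epsilon$ of the constrained minimum, whenever the constraint is feasible.*
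- *(b) Assume SETH, and let $\eta>0$. No algorithm estimates $\min_ZV$ within $\epsilon$ in time $\epsilon^{-d/2+\eta}$ times a polynomial in the size of the MDP, even for $K=1$. This holds for the average criterion, and for the discounted criterion with polynomially bounded $1/(1-\gamma)$.*

**Proof.** (a) Divide $[-K,K]$ into $\lceil K\sqrt{d/\epsilon}\,\rceil$ equal intervals, and let $\lambda$ range over the vectors of midpoints. For each $\lambda$, minimize the linear function
$$Q(z)-2\lambda\cdot J(z)+\|\lambda\|^2=V(z)+\|J(z)-\lambda\|^2$$
over $z\in Z$ with $J(z)\ge b$. Return the solution with the smallest value, which is an upper bound on its variance. If $z^*$ is optimal, some $\lambda$ has $\|J(z^*)-\lambda\|^2\le\epsilon$. The smallest value is therefore at most $V(z^*)+\epsilon$.

(b) We may assume $\eta<d/2$. Apply the construction of Theorem 2 to a $k$-CNF formula with $N=dn$ variables. For the discounted criterion, take $h=3$ and $\gamma=1-1/(3T)$, so that $\bar\omega_t\ge1/(12T)$. Under either criterion, the size of the MDP and $1/\alpha$ are polynomial in $N$ for fixed $k$.

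By (3), accuracy $\epsilon=\alpha^24^{-n}/(3m)$ decides satisfiability. The assumed algorithm would take time
$$4^{n(d/2-\eta)}\operatorname{poly}(N)=2^{(1-2\eta/d)N}\operatorname{poly}(N).$$
The constant $2\eta/d$ does not depend on $k$, which contradicts SETH. **q.e.d.**

### B. Local Variance

We now allow multichain MDPs. An *end component* is a set of state-action pairs that is closed under transitions and strongly connected. For a maximal end component $C$, let $Z_C$ be the polytope of distributions on its pairs that satisfy the balance equations. We use three standard facts (de Alfaro, 1997; Etessami et al., 2008; Brázdil et al., 2014).

- (i) The maximal end components can be found in polynomial time. Under any policy, almost surely the process eventually stays in one of them, say $C$, and every limit point of its empirical frequencies lies in $Z_C$.
- (ii) Each vertex of $Z_C$ is the stationary distribution of a recurrent class of a deterministic stationary policy. That class can be reached with probability one from any state of $C$, without leaving $C$.
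- (iii) Let $p_C$ be the probability of eventually staying in $C$. The achievable vectors $(p_C)$ form a polytope $D$, which is the projection of a linear system of polynomial size. From a solution of the system one obtains a policy that, with probability $p_C$, reaches $C$ and commits to staying there.

**Theorem 6.** *There is an algorithm, polynomial in the size of the MDP, $K$ and $1/\epsilon$, with the following guarantee. If some policy has $\mathbb E[\mathrm{mp}]\le u$ and $\mathbb E[\mathrm{lv}]\le v$, it finds a policy with $\mathbb E[\mathrm{mp}]\le u+\epsilon$ and $\mathbb E[\mathrm{lv}]\le v+\epsilon$.*

**Proof.** We apply the moment grid of Mannor and Tsitsiklis (2011) within each component. Cover $[-K,K]$ by closed intervals of length at most $\delta=\epsilon/(2K+1)$. For each component $C$ and interval $I$, let $z_{C,I}$ minimize $Q$ over $\{z\in Z_C:J(z)\in I\}$, omitting the pair if this set is empty. Then find $p_{C,I}\ge0$ such that
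$$\Big(\sum_Ip_{C,I}\Big)_C\in D,\qquad\sum_{C,I}p_{C,I}\,J(z_{C,I})\le u+\epsilon,\qquad\sum_{C,I}p_{C,I}\,V(z_{C,I})\le v+\epsilon.\tag{4}$$
All of these problems are linear programs of polynomial size.

Suppose that (4) has a solution. By (iii), we can commit to each pair $(C,I)$ with probability $p_{C,I}$. Write $z_{C,I}$ as a convex combination of vertices of $Z_C$, draw a vertex $z$ accordingly, and use (ii) to settle in its recurrent class. Then $\mathrm{mp}=J(z)$ and $\mathrm{lv}=V(z)$ almost surely. Since $J$ is linear and $V$ is concave, this policy meets the required bounds.

Conversely, suppose that a policy has $\mathbb E[\mathrm{mp}]\le u$ and $\mathbb E[\mathrm{lv}]\le v$. On each trajectory, choose times along which the average reward tends to $\mathrm{mp}$ and the empirical frequencies converge. By (i), the limit $z$ almost surely lies in $Z_C$, where $C$ is the final component. It satisfies $J(z)=\mathrm{mp}$ and $V(z)\le\mathrm{lv}$.

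Let $I$ be the first interval that contains $\mathrm{mp}$. Then $Q(z_{C,I})\le Q(z)$ and $|J(z_{C,I})-J(z)|\le\delta$. Consequently,
$$J(z_{C,I})\le\mathrm{mp}+\delta,\qquad V(z_{C,I})\le V(z)+2K\delta\le\mathrm{lv}+2K\delta.$$
Taking expectations shows that the distribution of $(C,I)$ solves (4). **q.e.d.**

The gap in (3) shows that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ in Theorem 6 unless P=NP. Scaling the rewards shows the same for $K$ and $\log K$.

## VI. Conclusions

Passing from the variance of the return to the per-step variance removes the augmented state, but it does not remove NP-hardness. Two expected rewards already produce a polygon rich enough to encode satisfiability. Among admissible utilities, high-precision planning is tractable exactly for the quasi-concave ones, unless P=NP. For the variance, the cost of accuracy $\epsilon$ is $\epsilon^{-d/2}$ under SETH.

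Several questions are not resolved here.

- (a) What is the optimal exponent of $1/\epsilon$ for a general admissible utility? The Taylor remainder in Theorem 4 prevents our reduction from being tight.
- (b) What is the optimal exponent for the variance when the discount factor is a constant?
- (c) With deterministic transitions and a finite horizon, the polygon has only quasi-polynomially many vertices. Can the per-step variance then be minimized in polynomial time?
- (d) Brázdil et al. (2013) also define a global variance, which we have not treated. Is its decision problem in NP?
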